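# The non-local gradient infinity Laplacian: the optimal degree condition, and convergence rates on convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinity Laplacian method of Gan, Liu, Li and Shi interpolates finitely many labels on a point cloud by minimizing the largest $\ell^p$ norm of the non-local gradient. For $n$ random points in dimension $d\ge2$ and a bandwidth $s_n\to0$, its Γ-convergence is known when $k_n=ns_n^d$ grows faster than $\log n$, or than $(\log n)^{3/2}$ in the plane. We prove that $k_n\to\infty$ suffices, on bounded Lipschitz domains and compact manifolds with a continuous positive density. For nonconstant labels, this condition is necessary and sufficient for the minimum and the minimizers to converge in probability, the latter uniformly on the giant component. For uniform samples of a convex domain, a smooth kernel and $k_n\ge(\log n)^4$, we obtain the rate $(\log n/k_n)^{2/3}+s_n\log(1/s_n)$. For the minimum, the exponent $2/3$ cannot be improved.

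## 1 Introduction

Let $\Omega_n$ consist of $n$ random points in a $d$-dimensional set $\Omega$, $d\ge2$, and a fixed finite set $\mathcal O$ of labeled points. Graph-based interpolation joins points at distance at most $s_n$ with weights $w_{xy}$, and extends the labels by minimizing an energy. A typical vertex has about $k_n=ns_n^d$ neighbors. This number governs the cost of the method, so one wants to know how small it can be.

For the energy
$$\sum_{x,y}w_{xy}|u(x)-u(y)|^p,$$
continuum limits were obtained with transportation maps in [9, 15]. For a graph Mumford–Shah energy, [6] reached the condition $k_n\gg\log n$ in the plane as well. Percolation methods give a limit for Dirichlet energies on sparse planar Poisson clouds [2]. For the Lipschitz learning energy
$$\max_{x,y}w_{xy}|u(x)-u(y)|,$$
Roith and Bungert [13] proved Γ-convergence on domains without reentrant corners, under a condition that amounts to $k_n\gg\log n$. Rates for the associated graph equation were proved in [3], and at $k_n\asymp\log n$ in [4].

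We study the mixed energy of Gan, Liu, Li and Shi [8],
$$\max_x\Big(\sum_yw_{xy}|u(x)-u(y)|^p\Big)^{1/p}.$$
Their main theorems give Γ-convergence to a multiple of $\|\nabla u\|_\infty$ and convergence of minimizers, for uniform samples of $C^2$ domains and smooth manifolds. They require $k_n\gg\log n$ if $d\ge3$ and $k_n\gg(\log n)^{3/2}$ if $d=2$, and they give no rate.

Two difficulties stand in the way of an improvement. When $k_n\ll\log n$, the maximum detects rare crowded neighborhoods, so restricting a smooth function to the cloud does not give a recovery sequence. Also, the comparison arguments of [3, 4], and those of [5] for a one-sided version of the inner sum, do not apply to general minimizers of this energy. Our results are the following.

1. On bounded Lipschitz domains and compact manifolds with a continuous positive density, Γ-convergence in the uniform topology holds almost surely whenever $s_n\to0$ and $k_n\to\infty$ (Theorem 1).
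2. In the same setting, with nonconstant labels, the minimum and the minimizers converge in probability if and only if $k_n\to\infty$. The threshold for almost sure convergence has order $\log\log n$ (Theorem 2). Minimizers are compared on the giant component, since their values at isolated unlabeled vertices are arbitrary.
3. For uniform samples of a convex domain, a smooth kernel and $k_n\ge(\log n)^4$, the error is $O((\log n/k_n)^{2/3}+s_n\log(1/s_n))$. For the minimum, both terms are sharp up to logarithms (Theorem 4).

The exponent $2/3$ corresponds to the $4/3$ law for fronts in weakly random media [10, 12], since the sampling noise has size $k_n^{-1/2}$. Our detours around bad regions follow the idea of Antal and Pisztora [1]. Letting a path exploit the noise is a familiar way to prove enhancement of front speeds; compare [14, Section 5].

Section 2 collects two tools. Section 3 treats Γ-convergence and compactness, and Section 4 proves the rates. Section 5 concludes, and three deterministic facts are proved in the appendix.

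## 2 Preliminaries

We write $s=s_n$ and $k=k_n$. The positive constants $c,C$ never depend on $n$, $s$ or the sample.

### 2.1 Bad Blocks

Let $x_1,x_2,\dots$ be independent with law $\nu$, and put
$$\Omega_n=\mathcal O\cup\{x_1,\dots,x_n\},\qquad \nu_n=\frac1n\sum_{x\in\Omega_n}\delta_x .$$
Let $\pi$ be a bounded measurable map from a part of the sample space to $\mathbb R^m$, with $\nu(\pi^{-1}B(x,r))\le Cr^d$ for all balls. It will be the identity or the inverse of a chart.

Fix $\kappa\in(0,1)$, $\alpha>0$ and $R\ge1$. A *cell* is a half-open cube of the grid $\kappa s\mathbb Z^m$, and a *block* is a closed cube of the grid $s\mathbb Z^m$. A cell $P$ is *bad* if
$$|\nu_n(\pi^{-1}P)-\nu(\pi^{-1}P)|>\alpha s^d.$$
A block is bad if its distance to some bad cell is at most $Rs$. All other cells and blocks are *good*. A family of blocks is connected if its union is connected.

**Lemma 1.** *Fix $\theta\in(0,1/2]$. The following hold for small $s$ and large $k$.*

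*(a) Any $j$ given blocks are all bad with probability at most $e^{-ckj}$. In particular, there is $C_0$ such that for $k\ge C_0\log n$ a bad block exists with probability at most $n^{-2}$.*

*(b) Outside an event of probability at most $s^{ck}$, every finite connected family $A$ contains at most $\theta(|A|+\log(1/s))$ bad blocks.*

*Proof.* Among $j$ blocks, select at least $cj$ so far apart that no cell is within $Rs$ of two of them. There are at most $C^j$ ways to choose a cell near each selected block and a sign for its deviation. At least half of the signs agree. The union of the corresponding cells has $\nu$-mass at most $Cjs^d$ and deviation at least $cjs^d$. By Bernstein's inequality this has probability at most $2e^{-cjk}$; the labels change the count by only $O(1)$. Only $Cs^{-m}$ blocks can be bad, so (a) follows.

A given block belongs to at most $C^a$ connected families of size $a$. Hence (b) fails with probability at most
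$$Cs^{-m}\sum_{a\ge1}(2C)^ae^{-ck\theta(a+\log(1/s))}\le s^{c'k}.\qquad\square$$

If $s\to0$ and $k\to\infty$, then $\log n=\log k+d\log(1/s)=o(k\log(1/s))$. The probabilities $s^{ck}$ are then summable in $n$.

### 2.2 An Averaging Kernel

Let $1<p<\infty$. Let $\eta\ge0$ be bounded and vanish on $(1,\infty)$. For a unit vector $e\in\mathbb R^d$, define
$$J(z)=\eta(|z|)|z\cdot e|^p,\qquad K(z)=\eta(|z|)|z\cdot e|^{p-2}z\cdot e,\qquad \sigma_\eta^p=\int J .$$
Since $K$ is odd in $z\cdot e$, the function $\Psi(z)=\int_0^\infty K(z+te)\,dt$ is even, nonnegative and supported in the unit ball. Moreover,
$$\partial_e\Psi=-K,\qquad \int\Psi=\int K(z)\,z\cdot e\,dz=\sigma_\eta^p. \tag{1}$$

**Lemma 2.** *Let $\sigma_\eta>0$ and let $f$ be bounded and measurable. The average $W(a)=\sigma_\eta^{-p}\int\Psi(z)f(a+sz)\,dz$ is continuous, and*
$$|\partial_eW(a)|\le\frac1{\sigma_\eta s}\Big(\int\eta(|z|)|f(a+sz)-f(a)|^pdz\Big)^{1/p}.$$

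*Proof.* By (1), $\partial_eW(a)=\sigma_\eta^{-p}s^{-1}\int K(z)(f(a+sz)-f(a))\,dz$. Apply Hölder's inequality. $\square$

## 3 Theoretical Analysis for Domains and Manifolds

We make the following assumptions.

- **(A1)** $d\ge2$, and $\Omega$ is a connected, relatively compact open subset of a smooth embedded $d$-manifold in $\mathbb R^D$. Its boundary is Lipschitz or empty. The case $D=d$ is that of a bounded Lipschitz domain.
- **(A2)** $\nu=\rho\,\mathcal H^d|_\Omega$ is a probability measure, with $\rho$ continuous and positive on $\overline\Omega$.
- **(A3)** $\eta:[0,\infty)\to[0,\infty)$ is nonincreasing, vanishes on $(1,\infty)$, and satisfies $\eta(r_0)>0$ for a fixed $r_0>0$.

The labels are given by $g:\mathcal O\to\mathbb R$, where $\mathcal O\subset\Omega$ is finite. Write $\sigma=\sigma_\eta$. For $u:\Omega_n\to\mathbb R$, set
$$G_nu(x)=\Big(\frac1{s^{d+p}}\int\eta\Big(\frac{|x-y|}s\Big)|u(y)-u(x)|^pd\nu_n(y)\Big)^{1/p},\qquad E_n(u)=\max_{\Omega_n}G_nu .$$
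Both are seminorms in $u$. For $u\in C(\overline\Omega)$, set
$$\mathcal E(u)=\sigma\,\big\|\rho^{1/p}\nabla u\big\|_{L^\infty(\Omega)}$$
if $u$ is Lipschitz, and $\mathcal E(u)=\infty$ otherwise.

The functionals $E_{n,\rm cons}$ and $\mathcal E_{\rm cons}$ equal $E_n$ and $\mathcal E$ when $u=g$ on $\mathcal O$, and are infinite otherwise. Their minima are denoted by $m_n$ and $m_\infty$, and $\mathcal S$ is the set of minimizers of $\mathcal E_{\rm cons}$.

Let $\mathcal G_n$ be the graph on $\Omega_n$ joining points at distance at most $r_0s$. Let $\mathcal C_n$ be the union of its components of Euclidean diameter at least $\sqrt s$. Theorem 3 shows that this is a single giant component when $k_n\to\infty$. We write $\|f\|_A=\max_A|f|$, with $\|f\|_\emptyset=0$.

**Theorem 1 (Γ-convergence).** *Assume (A1)–(A3), $s_n\to0$ and $k_n\to\infty$. Almost surely, the following hold for every $u\in C(\overline\Omega)$.*

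1. *If $\|u_n-u\|_{\mathcal C_n\cup\mathcal O}\to0$, then $\liminf E_{n,\rm cons}(u_n)\ge\mathcal E_{\rm cons}(u)$.*
2. *There are $u_n$ with $\|u_n-u\|_{\Omega_n}\to0$ and $\limsup E_{n,\rm cons}(u_n)\le\mathcal E_{\rm cons}(u)$.*

**Theorem 2 (Convergence of minimizers).** *Assume (A1)–(A3) and $s_n\to0$, and let $g$ be nonconstant. Given $0\le\beta_n\to0$, put*
$$\mathcal R_n=|m_n-m_\infty|+\sup\Big\{\inf_{u\in\mathcal S}\|u_n-u\|_{\mathcal C_n}:\ E_{n,\rm cons}(u_n)\le m_n+\beta_n\Big\}.$$

1. *$\mathcal R_n\to0$ in probability if and only if $k_n\to\infty$.*
2. *There are $c,C>0$ with the following property. If $k_n\ge C\log\log n$ for large $n$, then $\mathcal R_n\to0$ almost surely. If $k_n\le c\log\log n$ for large $n$, then almost surely $m_n=0<m_\infty$ infinitely often.*

**Remark 1.** In [8], $u_n$ is identified with $u_n\circ T_n\in L^\infty(\Omega)$, where the $T_n$ are transportation maps with $\|T_n-\mathrm{Id}\|_\infty\to0$. Theorem 1 gives Γ-convergence in that sense too. Indeed, by Theorem 3, an $L^\infty$ limit of such functions with bounded energy has a Lipschitz representative $u$. For continuous $u$, convergence in $L^\infty$ is equivalent to $\|u_n-u\|_{\Omega_n}\to0$. Under the scaling of [8], Theorem 3 also gives $\mathcal C_n=\Omega_n$ for large $n$.

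**Proof outline.** For the liminf inequality, we integrate Lemma 2 along segments and go around the bad blocks. The same estimate gives compactness. For the limsup inequality, we modify a smooth function so that it is constant near every bad cell. Lemma 1 shows that both operations cost little.

### 3.1 Γ-Convergence of Functionals

#### 3.1.1 The Liminf Inequality

A *chart* is a bi-Lipschitz map $\phi$ from a closed cube $Q\subset\mathbb R^d$ into $\overline\Omega$, with $\operatorname{Lip}\phi\le1$. Let $\rho_\phi>0$ satisfy $\nu(\phi(A))\ge\rho_\phi|A|$ for all Borel $A\subset Q$. By (A1), the relative interiors of finitely many chart images cover $\overline\Omega$. In the next lemma, vertices in $\phi(Q)$ are identified with their preimages, and distances are measured in $Q$.

**Lemma 3.** *Fix a chart and $\tau\in(0,1)$. For small $s$ and large $k$, outside an event of probability at most $s^{ck}$, there is a set $Y_n$ of vertices in $Q$ with the following properties, where $\ell=Cs\log(1/s)$.*

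*(a) For all $u$ and all $x,y\in Y_n$,*
$$|u(x)-u(y)|\le E_n(u)\Big(\frac{1+\tau}{\sigma\rho_\phi^{1/p}}|x-y|+\ell\Big).$$

*(b) $Y_n$ is $\ell$-dense in $Q$ and lies in one component of $\mathcal G_n$. It meets every path of $\mathcal G_n$ in $Q$ of diameter at least $\ell$.*

*(c) $\nu_n(Y_n)\ge\nu(\phi(Q))-\tau$. If no block is bad, then $Y_n$ contains all vertices in $Q$.*

*In addition, a label in $Q$ belongs to $Y_n$ with probability at least $1-Ce^{-ck}$.*

*Proof.* Let $\Lambda=\operatorname{Lip}\phi^{-1}$. Apply Lemma 1 with
$$\pi=\phi^{-1},\qquad \kappa\le\frac{r_0}{10\sqrt d},\qquad \alpha=\rho_\phi\kappa^{d+1},\qquad R=\Lambda+2\sqrt d+3 .$$
We will take $\kappa$ small and then $\theta$ small. The constants $C$ in Steps 1–5 may depend on $\kappa$ but not on $\theta$.

A good cell $P\subset Q$ has $\nu_n$-mass at least $(1-\kappa)\rho_\phi|P|$. Let $Q'$ be the cube of points of $Q$ at distance at least $2s$ from $\partial Q$. Let $Z$ and $F$ be the parts of $Q'$ covered by the good and the bad blocks, respectively. By homogeneity, assume $E_n(u)\le1$. Let $\bar u$ equal, on each cell, the mean of $u$ over its vertices, or zero if there are none.

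*Step 1: local oscillation.* Suppose that a good cell $P\subset Q$ lies in $B(x,r_0s)$ for a vertex $x$. Then $G_nu(x)\le1$ and Jensen's inequality give $|u(x)-\bar u|\le Cs$ on $P$.

Let $a\in Z$, and let $x,y$ be vertices within $(R-1)s$ of $a$. Take boundedly many points on $[x,y]$ with spacing at most $r_0s/5$. The ball of radius $r_0s/5$ about each of them contains a good cell lying in $Q$. Chaining through vertices of these cells shows that $x$ and $y$ are connected in $\mathcal G_n$ and that
$$|u(x)-u(y)|\le Cs. \tag{2}$$

*Step 2: directional derivatives.* Put $\eta_\kappa(t)=\eta(t+2\sqrt d\kappa)$. For $a\in Z$, average the inequality $(G_nu(x))^p\le1$ over the vertices $x$ in the cell of $a$. Jensen's inequality and the monotonicity of $\eta$ give
$$(1-\kappa)\rho_\phi\int\eta_\kappa(|z|)|\bar u(a+sz)-\bar u(a)|^pdz\le s^p .$$
Fix a direction $e$, and let $W$ be the average of $\bar u$ from Lemma 2 for the kernel $\eta_\kappa$. For $a\in Z$ and vertices $x$ within $(R-1)s$ of $a$, Lemma 2 and (2) give
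$$|\partial_eW(a)|\le\lambda:=\sigma_{\eta_\kappa}^{-1}\big((1-\kappa)\rho_\phi\big)^{-1/p},\qquad |W(a)-u(x)|\le Cs. \tag{3}$$
Note that $\lambda\to\sigma^{-1}\rho_\phi^{-1/p}$ as $\kappa\to0$.

*Step 3: holes.* For a component $B$ of $F$, let $|B|$ be the number of bad blocks meeting it. Then $B$ lies in a cube of side $s|B|$, and $|B|\le\log(1/s)$ by Lemma 1(b). Proposition A covers $F$ by disjoint closed *holes* $\widehat B$. Each lies in a cube of side $s|B|$, and its boundary relative to $Q'$ is a connected subset of $B\cap Z$.

By (3), $W$ oscillates by at most $Cs$ on the intersection of $Z$ with any block. Since $W(\partial\widehat B)$ is an interval,
$$\operatorname{osc}_{\partial\widehat B}W\le Cs|B|. \tag{4}$$

Let $I\subset Q'$ be a segment not contained in a hole. If $I$ meets $\widehat B$, then it meets $\partial\widehat B\subset B$. The blocks meeting $I$ and the blocks of these components therefore form a connected family. Lemma 1(b) yields
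$$s\sum_{\widehat B\cap I\ne\emptyset}|B|\le C\theta\big(|I|+s\log(1/s)\big). \tag{5}$$
Let $U$ be the complement of the holes in $Q'$, so that $U\subset Z$. Define $Y_n$ as the set of vertices within $(R-1)s$ of a point of $U$.

*Step 4: proof of (a) and (b).* For $a,b\in U$, take $e$ parallel to $b-a$ and move along $[a,b]$. On reaching a hole, skip to the last point of the segment in that hole. Both ends of the skip lie on the boundary of the hole. By (3)–(5),
$$|W(a)-W(b)|\le(\lambda+C\theta)|a-b|+Cs\log(1/s).$$
Together with (3), this proves (a).

If $u$ is the indicator of a component of $\mathcal G_n$, then Step 1 shows that (2)–(4) hold with right side zero. The same argument makes $u$ constant on $Y_n$, so $Y_n$ lies in one component.

A connected subset of $Q'$ whose diameter exceeds that of every hole must meet $U$. Applied to segments, this gives the density of $Y_n$. For a graph path, apply it to the polygonal interpolation projected onto $Q'$. Some vertex of the path is then within $(\Lambda+2\sqrt d)s$ of a point of $U$. This proves (b).

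*Step 5: the remaining claims.* Apply (5) to the segments crossing $Q'$ parallel to one axis. Fubini's theorem gives $|Q\setminus U|\le C\theta+o(1)$. The cells meeting $U$ are good, so $\nu_n(Y_n)\ge\nu(\phi(U))-\kappa$. If no block is bad, then $U=Q'$. This proves (c).

If a label is not in $Y_n$, its projection onto $Q'$ lies in a hole. For some $j\ge1$ there is then a connected family of $j$ bad blocks within distance $Cjs$ of the label. By Lemma 1(a), this has probability at most $\sum_jC^je^{-ckj}\le Ce^{-ck}$. $\square$

*Proof of Theorem 1(1).* Almost surely, Lemma 3 applies for large $n$ to each chart and each $\tau$ in a given countable family, and $Y_n\subset\mathcal C_n$. Pass to a subsequence with $E_{n,\rm cons}(u_n)\to M<\infty$. Then $u=g$ on $\mathcal O$, and Lemma 3(a),(b) give
$$\sigma\rho_\phi^{1/p}\operatorname{Lip}(u\circ\phi)\le(1+\tau)M .$$
A finite cover by charts shows that $u$ is Lipschitz. For each rational $\tau$, cover $\Omega$ by countably many smooth charts with $\operatorname{Lip}\phi^{-1}\le1+\tau$ and $\rho_\phi\ge(1-\tau)\max_{\phi(Q)}\rho$. This gives $\mathcal E(u)\le(1+\tau)^2(1-\tau)^{-1/p}M$. Let $\tau\to0$. $\square$

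#### 3.1.2 The Limsup Inequality

*Proof of Theorem 1(2).* Use Lemma 1 in $\mathbb R^D$, with $\pi$ the identity, $\alpha=\kappa^{D+1}$ and $R\ge5$. Almost surely, for all rational $\kappa,R,\theta$, its conclusion (b) holds for large $n$. Let $F$ be the union of the bad blocks.

Fix $v\in C_c^\infty(\mathbb R^D)$ and $\tau\in(0,1)$, and put $f=|\nabla v|+\tau$. Define
$$\tilde v(x)=\inf_\gamma\Big\{v(\gamma(0))+\int_\gamma f\,\mathbf 1_{F^c}\Big\},$$
where $\gamma$ ranges over polygonal paths ending at $x$. We claim that for small $\theta$,
$$v-Cs\log(1/s)\le\tilde v\le v. \tag{6}$$

The constant path gives the upper bound. For the lower bound, let $\gamma$ meet $a$ blocks, of which $b$ are bad, and let $L$ be its length outside $F$. Discard the blocks that touch one of these $b$ blocks or a block containing $\gamma(0)$. For each remaining block, $\gamma$ has length at least $s$ outside $F$ within the concentric cube of side $3s$. These cubes have bounded overlap, so $a\le C(1+b+L/s)$.

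Since $b\le\theta(a+\log(1/s))$, it follows for small $\theta$ that $sb\le C\theta(L+s\log(1/s))$. Estimating the length of the interval $v(\gamma)$ gives
$$v(x)-v(\gamma(0))\le\int_\gamma|\nabla v|\mathbf 1_{F^c}+Csb\le\int_\gamma f\mathbf 1_{F^c}+Cs\log(1/s),$$
once $C\theta\le\tau$. This proves (6).

By definition, $|\tilde v(x)-\tilde v(y)|\le\int_{[x,y]}f\mathbf 1_{F^c}$. Thus $|\nabla\tilde v|\le f$, and $\tilde v$ is constant on $B(y,Rs)$ whenever $y$ lies in a bad cell. Let $v_n$ be the mollification of $\tilde v$ at radius $Rs/2$. Then
$$\|v_n-v\|_\infty\to0,\qquad|\nabla v_n|\le f+o(1),\qquad|D^2v_n|\le\frac C{Rs},$$
with $C$ independent of $\kappa$ and $R$.

If a bad cell meets $\overline B(x,s)$, then $v_n$ is constant on this ball and $G_nv_n(x)=0$. Otherwise put $\xi=\nabla v_n(x)$, and bound the integrand on each cell by its supremum. At most $C\kappa^{-D}$ cells are involved, so replacing $\nu_n$ by $\nu$ costs $C\kappa$. Writing the manifold as a graph over its tangent space $T_x$, we obtain, uniformly in $x$,
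$$(G_nv_n(x))^p\le\rho(x)\int_{T_x}\eta\big((|z|-\sqrt D\kappa)_+\big)\Big(|\xi\cdot z|+C\kappa+\frac CR\Big)^pdz+C\kappa+o(1).$$
Let $n\to\infty$, and then $\kappa,\tau\to0$ and $R\to\infty$. A diagonal sequence converges uniformly to $v$ and satisfies $\limsup E_n(v_n)\le\sigma\max_{\overline\Omega}\rho^{1/p}|\nabla v|$. By Proposition B and a second diagonal argument, every Lipschitz $u$ has uniform approximations $u_n$ with $\limsup E_n(u_n)\le\mathcal E(u)$.

It remains to impose the labels when $u=g$ on $\mathcal O$. For $o\in\mathcal O$, take a Lipschitz function equal to $1$ at $o$ and $0$ at the other labels. Let $\chi_{o,n}$ be its approximations. The matrix $(\chi_{o,n}(o'))$ tends to the identity. Hence $u_n+\sum_ot_{o,n}\chi_{o,n}$ equals $g$ on $\mathcal O$ for suitable $t_{o,n}\to0$. This correction changes $E_n$ by $o(1)$. $\square$

### 3.2 Compactness

**Theorem 3 (Compactness).** *Under the assumptions of Theorem 1, the following hold almost surely. We have $\nu_n(\mathcal C_n)\to1$. For large $n$, the set $\mathcal C_n$ is a single component, it equals $\Omega_n$ if $k_n\ge C_0\log n$, and*
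$$|u(x)-u(y)|\le CE_n(u)\big(|x-y|+\sqrt s\big)\qquad\text{for all }u\text{ and all }x,y\in\mathcal C_n. \tag{7}$$
*Consequently, if $\|u_n\|_{\mathcal C_n}$ and $E_n(u_n)$ are bounded, a subsequence converges uniformly on $\mathcal C_n$ to a Lipschitz function.*

*Proof.* Fix a finite cover by charts. Choose $r_1>0$ so that each set $B(x,2r_1)\cap\overline\Omega$ lies in one chart image. The first claim follows from Lemma 3(c) with $\tau\to0$ and the law of large numbers.

Now fix $\tau=1/2$. Let $x,y\in\mathcal C_n$ with $|x-y|\le r_1$, and take the chart associated with $x$. Consider a graph path with the fewest edges from $x$ to the complement of $B(x,\ell)$. Its nonconsecutive vertices are more than $r_0s$ apart, so it has at most $C\log^D(1/s)$ edges. By Lemma 3(b), it contains a vertex $x'\in Y_n$.

Along any edge, $u$ changes by at most $Csk^{1/p}E_n(u)$. If $k\le C_0\log n$, then $s\le C(\log n/n)^{1/d}$, and therefore
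$$|u(x)-u(x')|\le Csk^{1/p}\log^D(1/s)\,E_n(u)\le\sqrt s\,E_n(u).$$
If $k\ge C_0\log n$, Lemmas 1(a) and 3(c) show that all vertices of each chart belong to its set $Y_n$. Then $\mathcal C_n=\Omega_n$, and we take $x'=x$.

Treat $y$ in the same way. Lemma 3 shows that $x$ and $y$ are in the same component and satisfy (7). The set $\mathcal C_n$ is $o(1)$-dense in the connected set $\overline\Omega$, so chains with boundedly many steps remove the restriction $|x-y|\le r_1$.

Finally, by (7), the Lipschitz function $\min_{y\in\mathcal C_n}\{u_n(y)+CE_n(u_n)|\cdot-y|\}$ differs from $u_n$ on $\mathcal C_n$ by at most $C\sqrt sE_n(u_n)$. The Arzelà–Ascoli theorem finishes the proof. $\square$

*Proof of Theorem 2.* Let $k_n\to\infty$. Theorem 1(2) gives $\limsup m_n\le m_\infty$. Along indices with $\mathcal O\subset\mathcal C_n$, almost minimizers are bounded on $\mathcal C_n$ by (7). Theorems 3 and 1(1) then show that
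$$\mathcal R_n\mathbf 1_{\{\mathcal O\subset\mathcal C_n\}}\to0\quad\text{almost surely}.$$
By Lemma 3, with probability at least $1-Ce^{-ck}$ every label lies in a component whose diameter exceeds a fixed positive constant. Hence $\mathcal R_n\to0$ in probability.

Suppose that $k_n\ge C\log\log n$. Apply the last probability bound to the first $2^i$ points, with bandwidth $\min_{2^i\le n<2^{i+1}}s_n$. This graph is a subgraph of every $\mathcal G_n$ with $2^i\le n<2^{i+1}$. Its value of $k$ is at least $\frac C2\log\log2^i$. For large $C$ the failure probabilities are summable in $i$, which proves almost sure convergence.

For the converse statements, let $V_n$ be the closed $s_n$-neighborhood of $\mathcal O$, so that $\nu(V_n)\le Ck_n/n$. If $n$ is large and no sample point lies in $V_n$, all labels are isolated and $m_n=0<m_\infty$. This has probability at least $e^{-Ck_n}$. Thus $k_n\to\infty$ is necessary.

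Finally, let $k_n\le c\log\log n$ and $n_i=2^{i^2}$. The events that $x_j\notin V_{n_i}$ for all $n_{i-1}<j\le n_i$ are independent. For small $c$ they have probability at least $1/i$. The probability that an earlier point lies in $V_{n_i}$ is at most $C4^{-i}\log i$. The two Borel–Cantelli lemmas give $m_{n_i}=0$ infinitely often. $\square$

## 4 Convergence Rates for Convex Domains

**Theorem 4 (Rates).** *Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a bounded convex domain of volume one, and let $\rho=1$. Assume (A3), and that $z\mapsto\eta(|z|)$ is smooth. Let $g$ be nonconstant, $s_n\to0$ and $k_n\ge(\log n)^4$. There are deterministic $c,C>0$ such that, almost surely for all large $n$, the following hold.*

1. *The minimum satisfies*
$$c\,k_n^{-2/3}-Cs_n\le m_n-m_\infty\le C\Big(\frac{\log n}{k_n}\Big)^{2/3}+Cs_n\log\frac1{s_n}.$$
2. *Every minimizer $u_n$ of $E_{n,\rm cons}$ satisfies*
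$$\inf_{u\in\mathcal S}\|u_n-u\|_{\Omega_n}\le C\Big(\frac{\log n}{k_n}\Big)^{2/3}+Cs_n\log\frac1{s_n}.$$
3. *If $|\mathcal O|=2$, then $m_n-m_\infty\le C(\log n/k_n)^{2/3}-cs_n$.*

**Remark 2.** Take $s_n=n^{-a}$. For $\frac2{2d+3}<a<\frac1d$, the theorem gives
$$m_n-m_\infty=n^{-2(1-ad)/3+o(1)}.$$
For two labels and $0<a<\frac2{2d+3}$, it gives $m_\infty-m_n\asymp n^{-a}$. Both exponents are therefore attained, and with two labels the error changes sign between the two regimes.

In this section we normalize $\operatorname{Lip}(g)=1$. Then $m_\infty=\sigma$, and $\mathcal S$ consists of the $1$-Lipschitz extensions of $g$.

### 4.1 Concentration

Unless stated otherwise, we divide lengths and function values by $s$. Put
$$\mu=\frac1k\sum_{x\in\Omega_n}\delta_{x/s},\qquad\omega=\mu-\mathbf 1_{\Omega/s}\,dx,\qquad\varepsilon=\Big(\frac{\log n}k\Big)^{1/2}.$$
Then $G_n$ becomes $Gu(x)=\big(\int\eta(|y-x|)|u(y)-u(x)|^pd\mu(y)\big)^{1/p}$.

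An estimate holds *with high probability* if, for each $M$, it holds with probability at least $1-n^{-M}$ for large $n$, with constants depending on $M$.

We use the decoupling inequality [7, Theorem 1]. For independent variables $X_i$, an independent copy $(X_i')$ and measurable functions $f_{ij}$, it states that, with a universal constant $C$,
$$\mathbb P\Big(\Big|\sum_{i\ne j}f_{ij}(X_i,X_j)\Big|\ge t\Big)\le C\,\mathbb P\Big(C\Big|\sum_{i\ne j}f_{ij}(X_i,X_j')\Big|\ge t\Big).$$

**Lemma 4.** *Let $A\ge0$ and $B\ge1$. Each of the following holds with high probability.*

*(a) If $\|f\|_2\le A$ and $\sup|f|\le B$, then $|\int f\,d\omega|\le C(\varepsilon A+\varepsilon^2B)$.*

*(b) Suppose that each $H(x,\cdot)$ satisfies these two bounds, and that $H$ vanishes for $x$ outside a ball of fixed radius. Suppose that $H$ is uniformly Hölder in $x$, with a fixed exponent and a constant polynomial in $n$. Then $|\iint H\,d\omega\,d\omega|\le C\varepsilon^2(A+B)$.*

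*The estimates hold simultaneously over polynomially many functions. They also hold uniformly in a Euclidean parameter ranging over a set of polynomial diameter, if the dependence is Hölder in the above sense.*

*Proof.* Part (a) is Bernstein's inequality. Uniformity follows from a union bound over a polynomially fine net, since $\omega$ has total variation at most $Cn$.

For (b), write $\omega=\omega_0+\sum_{i\ge1}\omega_i$. Here $\omega_0$ comes from the labels, and $\omega_i$ is the centered contribution of $x_i$. Each has total variation $O(1/k)$. By (a), $\sum_i|\omega_i|$ has bounded mass on the ball. The diagonal terms and the terms containing $\omega_0$ therefore contribute $O((A+B)/k)$.

Decouple the remaining sum, and restore its diagonal at a cost $O(B/k)$. By (a), the inner integral against the independent copy is $O(\varepsilon A+\varepsilon^2B)$, uniformly in $x$. Conditionally on that copy, Bernstein's inequality for the outer integral gains a further factor $C\varepsilon$. $\square$

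In particular, with high probability every ball of a given fixed radius centered in $\overline\Omega/s$ has $\mu$-mass between $c$ and $C$.

### 4.2 Upper Bounds

For a linear function, Lemma 4 bounds the sampling error in $G$ by $C\varepsilon$. A corrector improves this to $C\varepsilon^{4/3}$. Put $\delta=\varepsilon^{2/3}$.

**Lemma 5.** *For each unit vector $e$, with high probability there is a function $\Phi$ on the vertices such that*
$$|\Phi|\le C\delta,\qquad G(e\cdot x+\Phi)\le\sigma(1+C\delta^2).$$

*Proof.* Let $\Omega'$ be a dilate of $\Omega$ about an interior point, with volume two. Add $n$ independent uniform points in $\Omega'\setminus\Omega$, which can only increase $G$. In this proof $\mu$ includes the new points and $\omega=\mu-\mathbf 1_{\Omega'/s}dx$. Lemma 4 holds with the same proof, and $B(x,1)\subset\Omega'/s$ for $x\in\Omega/s$.

Take $e=e_1$, and define
$$Tf(x)=\int K(z)f(x+z)\,dz,\qquad a(q)=\int K(z)\sin(q\cdot z)\,dz.$$
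Then $\widehat{Tf}=ia\hat f$. Since $J=z_1K$, we also have $\hat J=\partial_1a$.

The functions $J$ and $z_1J$ have square integrable mixed derivatives of order at most one in $z_1$ and of any order in $z'=(z_2,\dots,z_d)$. The Cauchy–Schwarz inequality with the weight $(1+q_1^2)(1+|q'|)^{2d}$ gives
$$\int(1+|q|)^{1/4}\big(|\partial_1a|+|\partial_1^2a|\big)\,dq<\infty. \tag{8}$$

Define real functions $h$ and $r=J+pTh$ by
$$\hat h=\frac ip\,\frac{a\,\partial_1a}{a^2+\delta^2},\qquad \hat r=\frac{\delta^2\,\partial_1a}{a^2+\delta^2}.$$
Whatever the zero set of $a$ may be, integration by parts gives
$$\int\frac{(\partial_1a)^2}{a^2+\delta^2}\,dq=-\frac1\delta\int\partial_1^2a\,\arctan\frac a\delta\,dq\le\frac C\delta .$$
Hence
$$\|h\|_2\le C\delta^{-1/2},\qquad\|h\|_\infty\le C\delta^{-1},\qquad\|r\|_2\le C\delta^{1/2},\qquad\|r\|_\infty\le C.$$
By (8), both functions are $\frac14$-Hölder with constant $C/\delta$.

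Set $\Phi=h*\omega$, and recall that $\varepsilon=\delta^{3/2}$. Lemma 4 gives, uniformly for $x\in\Omega'/s$,
$$|\Phi(x)|\le C\delta,\qquad|r*\omega(x)|\le C\delta^2,\qquad\Big|\int K(y-x)(\Phi(y)-\Phi(x))\,d\omega(y)\Big|\le C\delta^2. \tag{9}$$
The last bound is part (b) for $H(y,z)=K(y-x)(h(y-z)-h(x-z))$.

For $|b|\le C\delta$ and every $p>1$,
$$|t+b|^p\le|t|^p+p|t|^{p-2}tb+C\delta^2(|t|+\delta)^{p-2}.$$
Apply this with $t=y_1-x_1$ and $b=\Phi(y)-\Phi(x)$. The function $\eta(|z|)(|z_1|+\delta)^{p-2}$ has integral $O(1)$ and supremum $O(1/\delta)$. By Lemma 4(a), its translates have $\mu$-integral at most $C+C\varepsilon/\delta\le C$. Using (9), we find for $x\in\Omega/s$ that
$$\big(G(x_1+\Phi)(x)\big)^p\le\sigma^p+J*\omega(x)+pT\Phi(x)+C\delta^2=\sigma^p+r*\omega(x)+C\delta^2 .$$
The second bound in (9) completes the proof. $\square$

*Proof of the upper bound in Theorem 4(1).* For $\xi\in\delta\mathbb Z^d$ with $|\xi|\le3$, let $\Phi_\xi$ be $|\xi|$ times the corrector for the direction of $\xi$, with $\Phi_0=0$. Let $\chi_\xi$ be the multilinear hat functions of this grid. They satisfy
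$$\sum_\xi\chi_\xi(q)=1,\qquad\sum_\xi\chi_\xi(q)\,\xi=q,\qquad\sum_\xi\chi_\xi(q)|\xi|^2\le|q|^2+d\delta^2 .$$

Return to the original units. For $v\in C^2(\mathbb R^d)$ with $|\nabla v|\le2$, set
$$u(x)=v(x)+s\sum_\xi\chi_\xi(\nabla v(x))\,\Phi_\xi(x/s),\qquad H_v(x)=\max_{\overline B(x,s)}|D^2v|.$$
For $|y-x|\le s$, the weights $\chi_\xi(\nabla v)$ at $x$ and $y$ differ in total by at most $CsH_v(x)/\delta$. Since $|\Phi_\xi|\le C\delta$,
$$u(y)-u(x)=\sum_\xi\chi_\xi(\nabla v(x))\big[\xi\cdot(y-x)+s\Phi_\xi(y/s)-s\Phi_\xi(x/s)\big]+O(s^2H_v(x)).$$
Minkowski's inequality and Lemma 5 give, with $C_1$ independent of $v$,
$$\sigma^{-1}G_nu\le(1+C\delta^2)\sqrt{|\nabla v|^2+d\delta^2}+C_1sH_v .$$

Take $v$ from Proposition C with $A=2C_1$. Then $C_1sH_v\le(t_*-|\nabla v|)/2$, where $t_*=1+Cs\log(1/s)$. The resulting bound is convex in $|\nabla v|\in[0,t_*]$. Checking the two endpoints gives
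$$E_n(u)\le\sigma+C\delta^2+Cs\log(1/s).$$
On $\mathcal O$ we have $|u-g|\le Cs\delta$. Adding multiples of fixed Lipschitz functions restores the labels at a cost $O(s\delta)$. Since $\delta^2=(\log n/k)^{2/3}$, the bound follows. $\square$

*Proof of Theorem 4(3).* In rescaled coordinates, let the labels be $0$ and $Le_1$, with $L\asymp1/s$. Put $u_0=x_1+\Phi-\Phi(0)$. For a small fixed $t>0$, let $f(0)=0$, with $f'=1-t$ on $[-3,3]$ and $f'=1$ elsewhere. Define
$$u=f\circ u_0-4t\,\mathbf 1_{\{0\}}.$$
At vertices with $|x|>1$ we have $Gu\le Gu_0$. At vertices with $0<|x|\le1$ we have $Gu\le(1-t)Gu_0+Ck^{-1/p}<\sigma$ for large $n$. At the origin,
$$(Gu(0))^p\to\int\eta(|z|)|(1-t)z_1+4t|^pdz=\sigma^p(1-pt+o(t))<\sigma^p .$$
Thus $Gu\le\sigma(1+C\delta^2)$ everywhere, while $u(Le_1)-u(0)=L+t+O(\delta)$. An affine change of the values of $u$ matches the labels and gives
$$m_n\le\sigma(1+C\delta^2)\frac L{L+t/2}\le\sigma+C\delta^2-cs.\qquad\square$$

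### 4.3 Lower Bounds

Let $u$ be any function with $Gu\le\sigma$ at all vertices. The random events below do not involve $u$, so the conclusions hold for all such functions at once.

The balls of radius $r_0$ about two vertices at distance at most $r_0/2$ share $\mu$-mass at least $c$. Chaining along segments therefore gives
$$|u(x)-u(y)|\le C(1+|x-y|). \tag{10}$$

Let $a\ne b$ be points of $\mathbb Z^d$ at distance at least $R_*$ from the complement of $\Omega/s$, where $R_*$ is a sufficiently large constant. There are polynomially many such pairs. By convexity, every vertex is within a bounded distance of such a lattice point.

Choose coordinates with $a=0$ and $b=Le_1$. Let $T_R$ be the $R$-neighborhood of $[a,b]$, and let $u(a),u(b)$ denote values at nearest vertices. Put
$$\psi=u-x_1,\qquad\Delta=u(b)-u(a)-L,$$
$$S(x)=\int_{B(x+r_0e_1/2,\,r_0/4)}|\psi(y)-\psi(x)|^2d\mu(y),\qquad\Sigma_R=\int_{T_R}S\,d\mu .$$
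By (10), $S\le C$ and $\Sigma_R\le CL$.

We average the constraint $Gu\le\sigma$ over a tube, with the weight
$$w(x)=\beta(x_1)\,\zeta(x'-\gamma(x_1)),\qquad\beta(t)=\big(1-\operatorname{dist}(t,[0,L])\big)_+ .$$
Here $\zeta$ is a fixed compactly supported Lipschitz probability density on $\mathbb R^{d-1}$. The curve $\gamma$ is deterministic and Lipschitz, with $|\gamma'|\le\vartheta\le1$. The noise collected by the tube is
$$N(w)=\int J*w\,d\omega.$$

**Lemma 6.** *Let $w$ be supported in $T_R$ for a fixed $R$, and put $R'=R+10\sqrt d$. Suppose that $R'+1\le R_*$. With high probability,*
$$p\sigma^p\Delta+c\int wS\,d\mu+N(w)\le C\Big(1+\varepsilon^2L+(\varepsilon+\vartheta)\sqrt{L\Sigma_{R'}}\Big). \tag{11}$$
*Each concentration estimate used in the proof involves $w$ only on a ball of fixed radius.*

*Proof.* The difference $|t+h|^p-|t|^p-p|t|^{p-2}th$ is nonnegative. It is at least $ch^2$ when $r_0/4\le t\le1$ and $|h|\le C$. Hence at every vertex $x\in T_R$,
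$$p\int K(y-x)(\psi(y)-\psi(x))\,d\mu(y)+cS(x)+J*\omega(x)\le0 .$$
Integrate this against $w\,d\mu$. Let $\chi_j$, $j\in\mathbb Z^d$, now denote the hat functions of the unit grid. Lemma 4(b), applied to the $O(L)$ functions $w(x)\chi_j(x)J(x-y)$, gives
$$\int w\,(J*\omega)\,d\mu=N(w)+O(\varepsilon^2L).$$
It remains to show that
$$I(\psi):=\iint w(x)K(y-x)(\psi(y)-\psi(x))\,d\mu\,d\mu=\sigma^p\Delta+O\big(1+(\varepsilon+\vartheta)\sqrt{L\Sigma_{R'}}\big). \tag{12}$$

*Step 1: a Poincaré inequality.* Let $c_j$ be the mean of $\psi$ with respect to $\chi_j\mu$, and put $\bar\psi=\sum_jc_j\chi_j$ near the tube. For vertices with $|x-y|\le r_0/8$, the balls defining $S(x)$ and $S(y)$ share mass at least $c$. Thus $|\psi(x)-\psi(y)|^2\le C(S(x)+S(y))$.

Two vertices at bounded distance can be joined by boundedly many such steps. Choose each intermediate vertex to minimize $S$ in a ball of radius $r_0/32$ centered on the segment. Its value of $S$ is then at most $C\int S\,d\mu$ over that ball. Averaging over the endpoints and summing gives
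$$\int_{T_{R+1}}|\psi-\bar\psi|^2d\mu+\sum_{i,j}|c_i-c_j|^2\le C\Sigma_{R'}. \tag{13}$$
The sum runs over the $O(L)$ pairs with $|i-j|\le3\sqrt d$ whose hat functions have supports meeting $T_{R+1}$.

*Step 2: replacing $\psi$ by $\bar\psi$.* Since $K$ is odd,
$$I(\psi-\bar\psi)=\int(\psi-\bar\psi)\,\Theta\,d\mu,\qquad\Theta(y)=\int(w(x)+w(y))K(y-x)\,d\mu(x).$$
Lemma 4(a) and (1) give $\Theta=-\Psi*\partial_1w+O(\varepsilon)$. This is $O(\varepsilon+\vartheta)$ except within a bounded distance of $a$ and $b$. These end regions contribute $O(1)$ by (10). By (13), $I(\psi-\bar\psi)$ is within the error allowed in (12).

*Step 3: replacing $\mu$ by Lebesgue measure.* We have
$$\bar\psi(y)-\bar\psi(x)=\sum_{i,j}(c_j-c_i)\chi_i(x)\chi_j(y).$$
Apply Lemma 4(a) in each variable in turn. Replacing $d\mu\,d\mu$ by $dx\,dy$ changes the integral of $w(x)K(y-x)\chi_i(x)\chi_j(y)$ by $O(\varepsilon)$. With $W=\Psi*\bar\psi$, (1) and (13) give
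$$I(\bar\psi)=\int w\,\partial_1W\,dx+O\big(\varepsilon\sqrt{L\Sigma_{R'}}\big).$$

*Step 4: integration along the tube.* Put $F(t)=\int\zeta(x'-\gamma(t))W(t,x')\,dx'$. Then
$$\int w\,\partial_1W\,dx=\int\beta F'\,dt+O\Big(\vartheta\int_{T_R}|\nabla W|\Big).$$
The error is $O(\vartheta\sqrt{L\Sigma_{R'}})$ by (13). By (1) and (10),
$$\int\beta F'\,dt=\int_L^{L+1}F-\int_{-1}^0F=\sigma^p\Delta+O(1).$$
This proves (12). $\square$

**Lemma 7.** *With high probability, every $u$ with $Gu\le\sigma$ satisfies, for all vertices $x,y$,*
$$|u(x)-u(y)|\le(1-ck^{-2/3})|x-y|+C .$$

*Proof.* By (10), it suffices to prove $\Delta\le C-ck^{-2/3}L$ for each pair $a,b$ as above.

*Step 1: straight tubes.* Put $Y=\Delta_-+1+\varepsilon^2L$, where $\Delta_\pm=\max(\pm\Delta,0)$. Take $\gamma=0$, and choose $\zeta\ge c$ on the ball of radius $R$, with support in the ball of radius $R+1$. Then $\Sigma_R\le C+C\int wS\,d\mu$. Lemma 4(a) gives
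$$|N(w)|\le C(\varepsilon\sqrt L+\varepsilon^2)\le C(1+\varepsilon^2L). \tag{14}$$
So (11) yields
$$\Delta_++\Sigma_R\le C\Big(Y+\varepsilon\sqrt{L\Sigma_{R+12\sqrt d}}\Big).$$

Since $\varepsilon\sqrt{LY}\le Y$, a bound $C(Y+\varepsilon^tL)$ at the larger radius gives the bound $C(Y+\varepsilon^{1+t/2}L)$ for the left side. Starting with $t=0$, four iterations reach $t=15/8$. Only finitely many fixed radii occur, and they determine $R_*$.

The assumption $k\ge(\log n)^4$ gives $\varepsilon^{15/8}\le k^{-45/64}\le k^{-7/10}$. Therefore, with $R_0=7+10\sqrt d$,
$$\Delta_++\Sigma_{R_0}\le C\big(\Delta_-+1+k^{-7/10}L\big). \tag{15}$$
In particular, $\Delta_+\le C(1+k^{-7/10}L)$. This proves the claim when $L\le k^{2/3}$. From now on, assume $L>k^{2/3}$.

*Step 2: a tube with excess noise.* Let $\vartheta=c_0k^{-1/3}$, with $c_0>0$ to be fixed. Take $\zeta$ supported in the unit ball, and let $w_*$ be the straight weight. For $0\le i<M:=\lfloor\vartheta L/20\rfloor$, define the detour
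$$\gamma_i(t)=b_*(\vartheta t-20i)\,e_2,\qquad b_*(t)=\big(\min\{t,\,5,\,15-t\}\big)_+ .$$
Let $w_i$ be the weight for $\gamma_i$ minus $w_*$, and put $f_i=J*w_i$. For large $n$ the $f_i$ have disjoint supports, and
$$\int f_i=0,\qquad\|f_i\|_\infty\le C,\qquad c/\vartheta\le\|f_i\|_2^2\le C/\vartheta .$$
The last lower bound holds because, along the middle of the detour, the positive and negative parts of $w_i$ remain disjoint after convolution with $J$.

Temporarily replace the sample by a Poisson process of intensity $k$ on $\Omega/s$, without the labels. The variables $N_i=\int f_i\,d\omega$ are independent and centered, with variances $v_i\asymp(k\vartheta)^{-1}$. For large $n$,
$$\mathbb EN_i^4=3v_i^2+k^{-3}\int f_i^4\le4v_i^2 .$$
Hölder's inequality gives $\mathbb E(N_i)_+=\frac12\mathbb E|N_i|\ge\sqrt{v_i}/4$. The Paley–Zygmund inequality then gives $\mathbb P(N_i\ge\sqrt{v_i}/8)\ge1/64$. Hence, outside an event of probability $e^{-cM}$,
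$$\sum_i(N_i)_+\ge cM(k\vartheta)^{-1/2}\ge c\sqrt{c_0}\,k^{-2/3}L. \tag{16}$$

Conditioning on exactly $n$ points multiplies the failure probability by at most $C\sqrt n$. Since $M\ge cc_0(\log n)^{4/3}$, (16) holds with high probability for the original sample. Restoring the labels changes the sum by $O(1/k)$.

*Step 3: conclusion.* Take exactly the detours with $N_i>0$, so that $w=w_*+\sum_{N_i>0}w_i$. Different detours are at least $5/\vartheta$ apart. On any ball of fixed radius, the $2^M$ possible weights therefore have at most two different restrictions. Lemma 6 thus holds for all of them simultaneously, and in particular for this random choice.

Combining (11) and (14)–(16), we obtain
$$c\sqrt{c_0}\,k^{-2/3}L\le C\big(\Delta_-+1+k^{-7/10}L+c_0^2k^{-2/3}L\big),$$
where $c,C$ do not depend on $c_0$. Fix $c_0$ small and take $n$ large. Then $\Delta_-\ge ck^{-2/3}L-C$. Together with the bound on $\Delta_+$, this proves the claim. $\square$

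*Completion of the proof of Theorem 4.* By the Borel–Cantelli lemma, the estimates of this section hold almost surely for large $n$. Return to the original units. By Lemma 7 and homogeneity, a minimizer $u_n$ satisfies
$$|u_n(x)-u_n(y)|\le\frac{m_n}\sigma\big((1-ck^{-2/3})|x-y|+Cs\big). \tag{17}$$
Choose distinct labels with $|g(x)-g(y)|=|x-y|$. Then $\sigma\le m_n(1-ck^{-2/3}+Cs)$, which gives the lower bound in part 1.

Let $r_n=(\log n/k)^{2/3}+s\log(1/s)$. The upper bound on $m_n$ and (17) give $|u_n(x)-u_n(y)|\le|x-y|+Cr_n$. Thus
$$\tilde u(x)=\min_{y\in\Omega_n}\{u_n(y)+|x-y|\}$$
is $1$-Lipschitz and within $Cr_n$ of $u_n$ on $\Omega_n$. Truncate it from below by $\max_o\{g(o)-|x-o|\}$ and from above by $\min_o\{g(o)+|x-o|\}$. This changes it by at most $Cr_n$ and produces an element of $\mathcal S$, proving part 2. $\square$

## 5 Conclusion and future work

In dimension at least two, a diverging mean degree is exactly what the method of [8] needs for consistency in probability on the giant component. In the setting of Theorem 4, sampling noise raises the minimum at the order $k_n^{-2/3}$, up to a logarithm, whenever this term dominates the bandwidth error. We have not proved rates for nonconvex domains, manifolds, variable densities, nonsmooth kernels or $k_n<(\log n)^4$. The lower bounds concern the minimum only, and we do not know whether the logarithms in Theorem 4 are needed.

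## 6 Appendix

### 6.1 Filling Holes

**Proposition A.** *Let $Q\subset\mathbb R^d$, $d\ge2$, be a closed cube, and let $F\subset Q$ be a finite union of closed boxes. Suppose that each component $B$ of $F$ lies in a closed cube $S_B$ parallel to $Q$, with side less than half that of $Q$. Then $F$ is covered by pairwise disjoint closed sets $\widehat B\subset Q\cap S_B$, indexed by some of its components. The boundary of each $\widehat B$ relative to $Q$ is a connected subset of $B\cap\overline{Q\setminus F}$.*

*Proof.* The set $Q\setminus S_B$ is connected. Let $V_B$ be the component of $Q\setminus B$ containing it, and put $\widehat B=Q\setminus V_B$. This set is closed. It is connected because it consists of $B$ and components of $Q\setminus B$, each of which has its boundary in $B$.

A cube is unicoherent [11]: if two closed connected subsets cover it, their intersection is connected. Hence $\partial\widehat B=\widehat B\cap\overline{V_B}$ is connected. It lies in $B$. It also lies in $\overline{Q\setminus F}$, since the other components of $F$ have positive distance from $B$.

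Let $B'\ne B$ be another component. If $B'\subset\widehat B$, then $V_B$ avoids $B'$ and has too much volume to lie in $\widehat{B'}$. So $V_B\subset V_{B'}$, that is, $\widehat{B'}\subset\widehat B$. The case $B\subset\widehat{B'}$ is symmetric. Otherwise the connected set $\widehat B$ avoids $B'$ and meets $V_{B'}$, so it is disjoint from $\widehat{B'}$. The maximal sets $\widehat B$ have the required properties. $\square$

### 6.2 Smooth Approximation

**Proposition B.** *Assume (A1)–(A3). For Lipschitz $u$ and $\tau>0$, there is $v\in C_c^\infty(\mathbb R^D)$ with $|v-u|\le\tau$ and $\sigma\rho^{1/p}|\nabla v|\le\mathcal E(u)+\tau$ on $\overline\Omega$. Here $\nabla v$ is the gradient in $\mathbb R^D$.*

*Proof.* Take a finite smooth partition of unity $(\zeta_i)$ on the manifold near $\overline\Omega$. Choose it subordinate to coordinate patches that either lie in $\Omega$ or present $\Omega$ as the region above a Lipschitz graph. In each patch, evaluate $u$ at points shifted upward by $t$, and mollify at radius $ct$. Call the result $u_{i,t}$.

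For small $c$, only values of $u$ in $\Omega$ are used near $\overline\Omega\cap\operatorname{supp}\zeta_i$. On this set, $u_{i,t}\to u$ uniformly as $t\to0$. By continuity of $\rho$ and of the metric, $\sigma\rho^{1/p}|\nabla u_{i,t}|\le\mathcal E(u)+o(1)$ there. On $\overline\Omega$ we have
$$\nabla\sum_i\zeta_iu_{i,t}=\sum_i\zeta_i\nabla u_{i,t}+\sum_i(u_{i,t}-u)\nabla\zeta_i,$$
so $\sum_i\zeta_iu_{i,t}$ satisfies the same bound. Compose it with the normal projection onto the manifold, and cut off away from $\overline\Omega$. $\square$

### 6.3 An Extension with Controlled Hessian

**Proposition C.** *Let $g$ be $1$-Lipschitz on a finite set $\mathcal O\subset\mathbb R^d$, and let $A>0$. For small $s$ there is $v\in C^2(\mathbb R^d)$ with $v=g$ on $\mathcal O$ and*
$$|\nabla v(x)|+As\max_{\overline B(x,s)}|D^2v|\le1+Cs\log(1/s)\qquad\text{for all }x,$$
*where $|D^2v|$ is the operator norm.*

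*Proof.* Put $A'=A+1$. It suffices to bound $|\nabla v|+A's|D^2v|$ pointwise, as one sees by comparing $x$ with a point of $\overline B(x,s)$ where $|D^2v|$ is largest.

Call an ordered pair $(a,b)$ of distinct labels *tight* if $g(b)-g(a)=|b-a|$. Define a model $u_o$ near each label $o$ as follows.

- If $o$ ends no tight pair, put $u_o=g(o)+|x-o|$.
- If $o$ ends a tight pair but starts none, put $u_o=g(o)-|x-o|$.
- Otherwise, equality in the triangle inequality shows that all tight pairs containing $o$ have one direction $e$. Put $u_o=g(o)+e\cdot(x-o)$.

For a tight pair $(a,b)$ with direction $e$, we have $u_b(y)-u_a(x)\le e\cdot(y-x)$. Every other ordered pair satisfies a strict inequality at the labels. The models therefore define a $1$-Lipschitz function on the union of the balls $B(o,r)$, for some small fixed $r$. Extend it to a $1$-Lipschitz function $u$ on $\mathbb R^d$.

Let $\tilde u(x)=\mathbb E\,u(x+\sqrt sX)$, with $X$ standard Gaussian. For a unit vector $e$,
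$$\partial_e\nabla\tilde u(x)=s^{-1/2}\,\mathbb E\big[(\nabla u(x+\sqrt sX)-\nabla\tilde u(x))\,X\cdot e\big].$$
The Cauchy–Schwarz inequality gives the standard reverse Poincaré bound $s|D^2\tilde u|^2\le1-|\nabla\tilde u|^2$. Hence
$$|\nabla\tilde u|+A's|D^2\tilde u|\le\sqrt{1+A'^2s}.$$

In the conical models, replace $|x-o|$ by $f(|x-o|)$, where
$$f(t)=t-A's\log\Big(1+\frac t{A's}\Big).$$
The new models are $C^2$ and equal $g(o)$ at $o$. At distance $t$ from $o$, their gradient has norm $t/(t+A's)$ and their Hessian has norm $1/(t+A's)$. So they satisfy the required pointwise bound with right side $1$, as do the affine models.

On the annulus $r/4\le|x-o|\le r/2$, both $\tilde u$ and the new model differ from the smooth function $u_o$ by $O(s\log(1/s))$ in $C^2$. Join them there with a fixed cutoff, using the model inside and $\tilde u$ outside. The resulting function is $v$. $\square$
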